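# Optimal Correlation for Bernoulli Trials with Covariate-Dependent Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ units must be treated with prescribed probabilities $p_1,\dots,p_n$, and that their assignments may be correlated in any way. When every $p_i$ is $1/2$, Cytrynbaum (2023) and Morrison and Owen (2024) showed that the variance of the IPW estimator is minimized by one coin flip between two clusters, found by solving a knapsack problem. We remove the restriction to $1/2$. In general, an optimal design mixes at most $n+1$ knapsack solutions. Our main result evaluates its variance when the propensity score varies continuously with the covariates. The design-dependent term is asymptotic to $(2\pi/e^3)\det(\Gamma)\,n^2e^{-2H}$, where $H$ is the sum of the entropies of the assignments and $\Gamma$ is an explicit $2\times2$ moment matrix. We also show that the ex-post bias of an optimal design is asymptotically Gaussian, and that designs with a bounded number of clusters inflate the design-dependent term exponentially.

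## 1 Introduction

Consider an experimenter who sees covariates for $n$ units and must decide at random which of them to treat. The probability $p_i$ of treating unit $i$ is fixed beforehand, but the joint law of the assignments is free. Every joint law makes the inverse propensity weighting (IPW) estimator unbiased, so one may ask which has the smallest variance and how small that variance is.

Morrison and Owen (2024, Theorem 1) answer this when all $p_i=1/2$, as does Cytrynbaum (2023) in an equivalent form. Both build on Bai (2022), who found the best stratified design in terms of an oracle index $g_i$. The best design overall splits the units into two clusters whose index sums are as close as possible, and treats one of them at random. This works because an assignment and its complement are equally well balanced and average to the required marginals.

In this paper we allow $p_i$ to depend on the covariates. That is often desirable: under heteroscedasticity, Neyman allocation lowers the leading term of the variance, which no choice of correlations can do. Complementation then no longer preserves the marginals, and the two-cluster solution is lost.

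We first record an exact description of the optimum for all $g$ and $p$, which contains the theorem above and follows from linear programming duality. Our main result is the value of this program. For IID units satisfying a smoothness condition, the smallest possible design-dependent term in the variance is
$$\Bigl(\frac{2\pi}{e^3}+o_p(1)\Bigr)\det(\Gamma)\,n^2e^{-2H}.$$
The optimum looks quite different from the one at $1/2$. It uses on the order of $n$ assignments instead of two, and its ex-post bias is Gaussian instead of two-valued.

Our work belongs to the literature on balance with unequal probabilities. The linear program is familiar in survey sampling (Deville and Tillé, 2004), and Hasler et al. (2026) give a recent algorithm for approaching its solution. Designs with general marginals include the cube method (Deville and Tillé, 2004; Davezies et al., 2024), the Gram–Schmidt walk (Harshaw et al., 2024), and the design of Rao and Zhang (2025). For a bounded index, their guarantees on the design-dependent term are of order $n^{-2}$. We know of no earlier determination of its optimal size for covariate-dependent probabilities.

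At $p_i=1/2$ the problem is random number partitioning, studied by Karmarkar et al. (1986) and Borgs et al. (2001, 2009). Bovier and Kurkova (2007) treat several equal groups, and Turner et al. (2020) treat vectors. Those results describe a bounded number of the best partitions. We need the convex geometry of more than $n$ assignments at once, even though their imbalances are linear functions of only $n$ variables.

Section 2 gives the model and Section 3 the finite-sample optimum. Section 4 states the main results and explains the constant. All proofs are in Appendix A.

## 2 Setup

The triples $(Y_i(1),Y_i(0),X_i)$ are IID, and we observe $Y_i=Y_i(Z_i)$. Let $\mu_a(X_i)$ and $\sigma_a^2(X_i)$ be the conditional mean and variance of $Y_i(a)$, and let $p_i=p(X_i)\in(0,1)$. Given all the covariates $X$, the assignment $Z\in\{0,1\}^n$ is independent of the potential outcomes.

**Definition 1.** A *design with marginals $p$* is a probability vector $w=(w_z)_{z\in\{0,1\}^n}$, possibly depending on $X$, with $\sum_z w_zz=p$. We write $\Sigma$ for the covariance matrix of $Z\sim w$.

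We estimate $\tau_n=n^{-1}\sum_i(\mu_1(X_i)-\mu_0(X_i))$ by
$$\hat\tau_n=\frac1n\sum_{i=1}^n\Bigl(\frac{Y_iZ_i}{p_i}-\frac{Y_i(1-Z_i)}{1-p_i}\Bigr).$$
The oracle index is
$$g_i=\frac{\mu_1(X_i)}{p_i}+\frac{\mu_0(X_i)}{1-p_i}.$$
At $p_i=1/2$ this is twice the index of Morrison and Owen. The *ex-post bias* $\mathbb E[\hat\tau_n\mid X,Z]-\tau_n$ equals $g^\top(Z-p)/n$.

## 3 Design construction

The variance decomposition of Bai (2022) carries over.

**Lemma 1.** For every design with marginals $p$,
$$\operatorname{Var}(\hat\tau_n\mid X)=\frac1{n^2}\sum_{i=1}^n\Bigl(\frac{\sigma_1^2(X_i)}{p_i}+\frac{\sigma_0^2(X_i)}{1-p_i}\Bigr)+\frac1{n^2}g^\top\Sigma g .$$

Let $V_n$ be the minimum of $g^\top\Sigma g$ over these designs.

**Theorem 1.** For all $g\in\mathbb R^n$ and $p\in(0,1)^n$,
$$V_n=\max_{\lambda\in\mathbb R^n}\ \min_{z\in\{0,1\}^n}\Bigl\{\bigl(g^\top(z-p)\bigr)^2-\lambda^\top(z-p)\Bigr\}.$$
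Fix a maximizer $\lambda$. A design is optimal if and only if it is supported on minimizers of the inner problem, and some optimal design uses at most $n+1$ of them. Each minimizer $z^*$ solves the knapsack problem
$$\max_z\ \lambda^\top z\quad\text{subject to}\quad|g^\top(z-p)|\le|g^\top(z^*-p)|.$$
If all $p_i=1/2$, then $\lambda=0$ is a maximizer, and the uniform law on any corresponding pair $\{z^*,\mathbf 1-z^*\}$ is optimal.

The last sentence is Theorem 1 of Morrison and Owen (2024). For other $p$ the multiplier $\lambda$ is unknown, and duality alone does not tell us how large $V_n$ is.

## 4 Asymptotic behavior

### 4.1 The optimal variance

**Assumption 1.** For some $\eta>0$ and $K<\infty$:

(a) $\eta\le p_i\le1-\eta$ and $|g_i|\le K$.

(b) The law of $p_i$ has a nonzero absolutely continuous component.

(c) Given $p_i$, the index $g_i$ has a density on $\mathbb R$ with total variation at most $K$.

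Condition (b) allows atoms, such as those produced by clipping. Condition (c) says that the index varies smoothly among units with the same propensity. For example, all three hold if $X_i$ is uniform on $[0,1]^2$, $p(X_i)=(1+X_{i1})/4$, and $\mu_0(X_i)=\mu_1(X_i)=X_{i2}$.

Define
$$\theta_i=\log\frac{1-p_i}{p_i},\qquad H=-\sum_{i=1}^n\bigl(p_i\log p_i+(1-p_i)\log(1-p_i)\bigr),$$
$$\Gamma=\mathbb E\left[p_i(1-p_i)\begin{pmatrix}\theta_i^2&\theta_ig_i\\ \theta_ig_i&g_i^2\end{pmatrix}\right].$$
Assumption 1 makes $\Gamma$ positive definite. The following is our main result.

**Theorem 2.** Under Assumption 1,
$$\frac{V_n}{n^4e^{-2H}}\ \overset{p}{\to}\ \frac{2\pi}{e^3}\det\Gamma .$$
Hence the minimum of $\operatorname{Var}(\hat\tau_n\mid X)$ over all designs with marginals $p$ is
$$\frac1{n^2}\sum_{i=1}^n\Bigl(\frac{\sigma_1^2(X_i)}{p_i}+\frac{\sigma_0^2(X_i)}{1-p_i}\Bigr)+\Bigl(\frac{2\pi}{e^3}+o_p(1)\Bigr)\det(\Gamma)\,n^2e^{-2H}.$$

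By comparison, when all $p_i=1/2$, the ratio $V_n/(ne^{-2H})$ has a nondegenerate limit in distribution (Borgs et al., 2009). Both the power of $n$ and the randomness of that limit differ from Theorem 2.

Here is an outline of where the constant comes from. Put
$$\varepsilon=2\pi n^2\sqrt{\det\Gamma}\,e^{-H},\qquad t_z=\theta^\top(z-p),\qquad y_z=g^\top(z-p)/\varepsilon. \tag{1}$$
The $2^n$ points $(t_z,y_z)$ have local density about $ne^t\,dt\,dy$. Well-balanced assignments are thus plentiful at large $t$, but the marginal constraints force $t_Z$ to have mean zero. Taken together, the $n$ constraints act as a lower bound of $-1$ on the differential entropy of the limit law of $y_Z$. The law of least variance with that entropy is Gaussian, with variance
$$v_*=\frac1{2\pi e^3}.$$
Theorem 2 says that $V_n/\varepsilon^2\to v_*$.

### 4.2 The shape of optimal designs

**Theorem 3.** Suppose that Assumption 1 holds.

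(a) For any sequence of designs with $g^\top\Sigma g/V_n\overset p\to1$, the law of $g^\top(Z-p)/\sqrt{V_n}$ given $X$ converges weakly to $N(0,1)$ in probability.

(b) There are $c>0$ and $\Xi_n=O_p(1)$ such that all designs with marginals $p$ satisfy
$$1+\frac{g^\top\Sigma g}{V_n}\ \ge\ \exp\Bigl(cn\sum_zw_z^2-\Xi_n\Bigr).$$

A design supported on $k$ assignments has $\sum_zw_z^2\ge1/k$. The support bound $n+1$ in Theorem 1 therefore has the right order, and any design with boundedly many clusters exceeds $V_n$ by an exponential factor.

Theorems 2 and 3 do not provide a polynomial-time algorithm. They also leave out purely discrete propensity scores, to which only Theorem 1 applies.

## A Proofs

**Proof of Lemma 1.** Given $(X,Z)$, the estimator has mean $\tau_n+g^\top(Z-p)/n$ and variance
$$n^{-2}\sum_i\bigl(Z_i\sigma_1^2(X_i)/p_i^2+(1-Z_i)\sigma_0^2(X_i)/(1-p_i)^2\bigr).$$
Apply the law of total variance. ∎

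**Proof of Theorem 1.** We minimize $\sum_zw_z(g^\top(z-p))^2$ over $w\ge0$, subject to $\sum_zw_z=1$ and $\sum_zw_z(z-p)=0$. This program is feasible and bounded. Strong duality gives the formula, complementary slackness gives the characterization, and a basic optimal solution has at most $n+1$ positive entries. A feasible $z$ that beat $z^*$ in the knapsack problem would also beat it in the inner minimum. If all $p_i=1/2$ and $z^*$ minimizes $|g^\top(z-p)|$, then the uniform law on $\{z^*,\mathbf 1-z^*\}$ is feasible and attains the lower bound given by $\lambda=0$. ∎

The rest of the appendix proves Theorems 2 and 3. We compare the assignments in small regions of the $(t,y)$ plane with conditionally independent samples (A.2–A.4). We then build approximate primal and dual solutions as sums of terms that each involve only a small region (A.5–A.6), and correct their errors (A.7–A.8).

### A.1 Preliminaries

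Constants $c,C>0$ may depend on the law of $(p_i,g_i)$ and may change between lines. We take $n$ large and write "whp" for "with probability tending to one". In addition to (1), set
$$d_i=\sqrt{p_i(1-p_i)},\qquad x_z=\bigl((z_i-p_i)/d_i\bigr)_{i\le n},\qquad s_z=g^\top(z-p)=\varepsilon y_z.$$
The entries of $x_z$ have modulus in $[c,C]$. A probability vector $w$ is a design exactly when $\sum_zw_zx_z=0$. In that case $\sum_zw_zt_z=0$ and
$$v(w):=\sum_zw_zy_z^2=g^\top\Sigma g/\varepsilon^2.$$
The independent design is $P_0(z)=e^{-H-t_z}$. A set of assignments is *well conditioned* if the matrix $A$ with columns $x_z$ satisfies $\frac12\sqrt n|a|\le|Aa|\le2\sqrt n|a|$ for all $a$.

We use the following published facts.

**(F1)** A $k$-dimensional orthogonal projection of a vector whose coordinates are independent, with densities at most $K$, has density at most $(CK)^k$ (Rudelson and Vershynin, 2015). So, given $p$, the vector $(s_{z_1},\dots,s_{z_k})$ has density at most $C^k\det(A^\top A)^{-1/2}$.

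**(F2)** Take $N\ge k$ independent, uniformly sub-Gaussian vectors in $\mathbb R^k$ with a common second-moment matrix. For $0<\gamma\le1$, their sample second-moment matrix is within $C\sqrt{k/N}+\gamma$ of it in operator norm, except with probability $2e^{-c\gamma^2N}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

Let $\Gamma_n$ be the sample version of $\Gamma$. Let $\delta=e^{-c_0n}$, where $c_0$ is small and in particular $H\ge4c_0n$. Let $\mathcal G$ be the event that:

- **(G1)** $\sum\theta_i^2\ge cn$ on each *half* $\{i\le n/2\}$ and $\{i>n/2\}$ of the coordinates;
- **(G2)** $\Gamma_n\succeq\Gamma/2$ and $(\det\Gamma/\det\Gamma_n)^{1/2}\in[0.99,1.01]$;
- **(G3)** $D(\omega):=\sum_i\sin^2((\omega_1\theta_i+\omega_2g_i)/2)\ge cn\min(1,|\omega|^2)$ for all $\omega\in[-1/\delta,1/\delta]^2$.

Then $\mathbb P(\mathcal G^c)\le e^{-cn}$. For (G1) and (G2) this is Hoeffding's inequality, and (G2) implies (G3) near the origin. The law of $(\theta_i,g_i)$ has an absolutely continuous component, so its characteristic function has modulus at most $1-c$ away from the origin. There $\mathbb ED(\omega)\ge cn$, and we apply Hoeffding's inequality on a grid of $O(\delta^{-2})$ points.

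A *region* $U$ is a finite union of rectangles in the $(t,y)$ plane, possibly unbounded. Write
$$S(U)=\{z:(t_z,y_z)\in U\},\qquad U_z=\{y:(t_z,y)\in U\},$$
$$\operatorname{sz}(U)=\sum_{j\in\mathbb Z}e^j\,\operatorname{Leb}\{y:(t,y)\in U\text{ for some }t\in[j,j+1)\}.$$
Fix $p$ satisfying (G1). Under $P_0$, and given either half of $z$, the Berry–Esseen theorem shows that $t_z$ falls in any unit interval with probability at most $C/\sqrt n$. Since $\varepsilon=Cn^2P_0(z)e^{t_z}$, every event $E$ determined by one half of the coordinates satisfies
$$\sum_{(z_1,\dots,z_k)\in E}\ \prod_{j=1}^k\frac{\varepsilon\operatorname{Leb}(U_{z_j})}{\sqrt n}\le\bigl(Cn\operatorname{sz}(U)\bigr)^kP_0^{\otimes k}(E). \tag{2}$$
With (F1), this gives
$$\mathbb E\bigl[\,|S(U)|\bigm|p\,\bigr]\le Cn\operatorname{sz}(U).\tag{3}$$

### A.2 Poisson approximation

Let $\phi$ be the density proportional to $(\sin(u/4)/u)^4$. It is even and bounded, has finite variance, and has Fourier transform supported in $[-1,1]$. Put $\phi_\delta(u)=\phi(u/\delta)/\delta$ and
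$$\nu_U(z)=\int_{U_z}\varepsilon\,\phi_\delta(\varepsilon y-s_z)\,dy .$$
Given $(p,g)$, the *reference sample* in $U$ contains a Poisson$(\nu_U(z))$ number of copies of each $z$, independently over $z$ and over disjoint regions. We call $S(U)$ the *true sample*.

**Lemma 2.** There is $\kappa>0$ with the following property. Let $U_1,\dots,U_r$ be disjoint regions whose union $U$ lies in $\{|y|\le1/\delta\}$ and has $\operatorname{sz}(U)\le\kappa$. Then $S(U)$ is well conditioned except with probability $e^{-\kappa n}$. The law of $(p,S(U_1),\dots,S(U_r))$ is within $e^{-\kappa n}$ of its reference version in total variation.

**Proof.** We may fix $p$ satisfying (G1). Choose small constants $\beta_1,\beta_2,\kappa_1$, in that order. Call a set $B$ *regular* if $|B|\le\kappa_1n$, it is well conditioned, and every $x_z$ with $z\notin B$ is at distance at least $1$ from $\operatorname{span}\{x_{z'}:z'\in B\}$. Subsets of regular sets are regular.

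*Step 1: typical sets are regular.* This is an approximate form of a theorem of Odlyzko (1988). Draw $z_1,\dots,z_k$ independently from $P_0$, with $k\le\kappa_1n$, and let $A$ be their matrix. Consider three properties.

(i) Each half of $A$ has singular values in $[\sqrt n/2,\sqrt n]$.

(ii) Let $u\neq0$ be $x_z-x_{z'}$ or $x_z+x_{\mathbf 1-z'}$, where $z$ and $z'$ differ in at most $\beta_1n$ places. Then each half contributes a vector of norm at most $\sqrt n|u|/8$ to $A^\top u$.

(iii) If $|a|\le C$ and $\sum_{j<l}a_j^2a_l^2\ge\beta_2$, then the first half of $Aa$ is at distance more than $1$ from the first half of every $x_z$.

Each fails with probability at most $e^{-c_1n}$, where $c_1$ does not depend on $\kappa_1$. For (i), use (F2). In (ii) there are $e^{O(\beta_1\log(1/\beta_1))n}$ vectors $u$, since each form depends only on $z-z'$. Each fails with probability at most $2^ke^{-cn}$ by sub-Gaussianity.

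For (iii), fix $a$ and put $Y=(Aa)_i$. Let $x_i^\pm$ be the two possible values of coordinate $i$, and let $\Delta=\min(1,|Y-x_i^+|,|Y-x_i^-|)$. The degree-two part of the orthogonal expansion gives
$$\mathbb E(Y-x_i^+)^2(Y-x_i^-)^2\ge4\beta_2.$$
The integrand is at most $\Delta^2(|Y|+C)^4$, so Cauchy–Schwarz gives $\mathbb E\Delta^2\ge c\beta_2^2$. By Hoeffding's inequality, the distance in (iii) is at least $c\beta_2\sqrt n$ except with probability $e^{-c\beta_2^4n}$. Property (i) and a net of $(C/\beta_2)^k$ points make this uniform in $a$.

These properties imply regularity. Suppose $|x_z-Aa|<1$. Then $c\le|a|\le C$ by (i). By (iii), $a$ is within $C\sqrt{\beta_2}$ of a multiple of a coordinate vector, say the $j$th. Comparing signs shows that $z$ differs from $z_j$ or from $\mathbf 1-z_j$ in at most $\beta_1n$ places. Unless $z=z_j$, one of $x_z\mp x_{z_j}$ is then a vector $u$ from (ii), at distance less than $1$ from the column space. Such vectors have $|u|\ge2$, using (G1) for the second form. By (i) and (ii), the projection of $u$ on the column space has norm at most $|u|/2$, a contradiction.

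Thus an irregular set of at most $\kappa_1n$ assignments lies in one of two events, each determined by one half and of probability at most $3e^{-c_1n}$.

*Step 2: inclusion probabilities.* Add independent noise with density $\phi_\delta$ to every $s_z$, and call the resulting sample $\tilde S$. Label each member of a sample by the region $U_l$ containing it. For a labelled set $B$ of $k$ distinct assignments, let $q(B)$ and $\tilde q(B)$ be its probabilities of inclusion in the true sample and in $\tilde S$. Put
$$\operatorname{vol}(B)=\prod_{z\in B}\varepsilon\operatorname{Leb}\bigl((U_{l(z)})_z\bigr)/\sqrt n .$$

If $B$ is regular, then
$$|q(B)-\tilde q(B)|\le n\delta\,C^k\operatorname{vol}(B).\tag{4}$$
Indeed, shifting $(s_z)_{z\in B}$ by $b$ amounts to shifting $(d_ig_i)_i$ by $h=A(A^\top A)^{-1}b$, and $|h|_1\le C|b|$. Shift one coordinate at a time. By Assumption 1(c), the density of coordinate $i$ changes by at most $C|h_i|$ in $L^1$. Given that coordinate, (F1) bounds the density of $(s_z)_{z\in B}$ by $(C/\sqrt n)^k$, because a row of $A$ has squared norm at most $C\kappa_1n$. Summing over $i$ and averaging over the noise gives (4).

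Call $B$ a *boundary set* if it is irregular but becomes regular when some element is removed. Its Gram determinant is at least $(n/4)^{k-1}$, so
$$q(B),\ \tilde q(B)\le\sqrt n\,C^k\operatorname{vol}(B).\tag{5}$$

*Step 3: truncated inclusion–exclusion.* Let $S$ be any labelled set and let $B_0$ be regular. The sum
$$\sum_{B\text{ regular},\ B_0\subseteq B\subseteq S}(-1)^{|B|-|B_0|}$$
differs from $\mathbb 1\{S=B_0\}$ by at most the number of boundary sets between $B_0$ and $S$. To see this when $S\supsetneq B_0$, fix $z\in S\setminus B_0$ and cancel the terms that differ only in $z$. Also, every irregular $S$ contains a boundary set. The probability of an irregular true sample, and the total variation distance to $\tilde S$, are therefore both at most
$$\sum_{B\text{ regular}}2^{|B|}|q(B)-\tilde q(B)|+2\sum_{B\text{ boundary}}2^{|B|}\bigl(q(B)+\tilde q(B)\bigr).$$
Let $k_1=\lfloor\kappa_1n\rfloor+1$. By (2), (4), (5) and Step 1, this is at most
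$$Cn(\delta+e^{-c_1n})e^{C\kappa n}+C\sqrt n\,(C\kappa n)^{k_1}/k_1!,$$
which is exponentially small for small $\kappa$.

Finally, given $g$, assignments enter $\tilde S$ independently. Replacing their indicators by Poisson variables costs at most $\mathbb E\sum_z\nu_U(z)^2\le Cn\varepsilon/\delta^2$, which is also exponentially small. ∎

### A.3 Balanced designs are spread out

Put $\ell_z=\log(1+|y_z|)$ and $L_z=1+t_z^++\ell_z$. Call a set $T$ *$\beta$-light* if $\sum_{z\in T}L_z\le\beta n$.

Cut the strip $t<0$ into tiles of length $1/n$ in $y$. For each integer $j\ge0$, cut the strip $j\le t<j+1$ into tiles of length $e^{-j}/n$. Every tile has $\operatorname{sz}\le1/n$. Give it the weight $\inf(1+t^++\log(1+|y|))$. At most $Cne^{2L}$ tiles have weight at most $L$.

Let $\mathcal U_\beta$ be the family of unions of tiles with total weight at most $\beta n$. Every $\beta$-light set lies in $S(U)$ for some $U\in\mathcal U_\beta$. For small $\beta$, these regions have $\operatorname{sz}(U)\le\beta$ and lie in $\{|y|\le1/\delta\}$. With $b=\log(1/\beta)$,
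$$|\mathcal U_\beta|\le e^{b\beta n}\prod_{\text{tiles}}\bigl(1+e^{-b\cdot\text{weight}}\bigr)\le e^{C\beta\log(1/\beta)n}.\tag{6}$$

**Lemma 3.** For some $\beta_0>0$, whp $S(U)$ is well conditioned for all $U\in\mathcal U_{\beta_0}$, and hence so is every $\beta_0$-light set. There is $\Xi_n'=O_p(1)$ such that every design satisfies
$$n|w|^2\le\Xi_n'+C\log(1+v(w)).$$

**Proof.** The first claim follows from Lemma 2 and (6). For the second, we work on that event and set $\Xi_n'=n$ off it. We use the block decomposition from weighted compressed sensing (Rauhut and Ward, 2016).

Let $M=\sum_zw_zL_z$, so that $\sum_zw_z\sqrt{L_z}\le\sqrt M$. The assignments with $L_z>\beta_0n/2$ have total probability at most $C\sqrt{M/n}$. Sort the others by decreasing $w_z/\sqrt{L_z}$. Cut them into consecutive $\beta_0$-light blocks $T_1,T_2,\dots$, all but the last having $\sum L_z\ge\beta_0n/2$. For $z\in T_{j+1}$,
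$$\frac{w_z}{\sqrt{L_z}}\le\frac2{\beta_0n}\sum_{z'\in T_j}w_{z'}\sqrt{L_{z'}} .$$
Hence $\sum_{j\ge2}|w_{T_j}|\le C\sqrt{M/n}$. Since the blocks are well conditioned and $\sum_zw_zx_z=0$, the same bound holds for $|w_{T_1}|$. So $n|w|^2\le CM$.

Let $h_z=(-t_z-2\ell_z)^+$. By (3),
$$\mathbb E\bigl[|h|^2\bigm|p\bigr]\le Cn\sum_{j\ge1}j^2e^{-j/2}\le Cn.$$
Now $\sum_zw_zt_z^+=\sum_zw_zt_z^-$ and $t_z^-\le h_z+2\ell_z$. Therefore
$$M\le1+|w||h|+3\sum_zw_z\ell_z\le1+C\sqrt{M|h|^2/n}+3\log\bigl(1+\sqrt{v(w)}\bigr).$$
This gives $M\le C(1+|h|^2/n+\log(1+v(w)))$. ∎

### A.4 Moments in the reference sample

A *cell* is a fixed bounded rectangle $R=I\times J$, and its *mass* is $\alpha_R=\int_Re^t\,dt\,dy>0$. Let $W$ be the orthogonal complement of the vectors $(d_i\theta_i)_i$ and $(d_ig_i)_i$, and let $\Pi$ be the projection onto $W$.

**Lemma 4.** Uniformly on $\mathcal G$,
$$\sum_z\nu_R(z)=n\alpha_R\bigl((\det\Gamma/\det\Gamma_n)^{1/2}+o(1)\bigr).$$
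If $x=x_z$ is drawn with probabilities proportional to $\nu_R(z)$, then:

(a) $\mathbb Ee^{u^\top x}\le Ce^{C|u|^2}$ for all $u$, where $C$ does not depend on $R$.

(b) A monomial in $x$ of bounded degree, in which exactly $r$ coordinates have exponent one, has mean $O(n^{-r/2})$. If $r=1$, the mean is $O(n^{-1})$. If $r=0$, it is within $O(n^{-1/2})$ of the mean under $P_0$.

(c) $\|\mathbb Exx^\top-\Pi\|\to0$.

**Proof.** Let $\mu_{a,b}(z)=2\pi nP_0(z)\phi_\delta(t_z-a)\phi_\delta(s_z-b)$, and write $\mathrm i=\sqrt{-1}$. By Fourier inversion,
$$\sum_z\mu_{a,b}(z)F(x_z)=\frac n{2\pi}\int\hat\phi(\delta\omega_1)\hat\phi(\delta\omega_2)\,\mathbb E_{P_0}\bigl[F(x_z)e^{\mathrm i\omega_1(t_z-a)+\mathrm i\omega_2(s_z-b)}\bigr]d\omega.\tag{7}$$

Take $F(x)=e^{u^\top x}$. This tilts the coordinates independently, and all but at most $|u|^2$ of the tilted probabilities $p_i'$ stay bounded away from $0$ and $1$. Since
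$$|1-p'+p'e^{\mathrm i\xi}|^2=1-4p'(1-p')\sin^2(\xi/2),$$
the expectation in (7) has modulus at most $e^{C|u|^2-cD(\omega)}$. By (G3), the sum in (7) is at most $Ce^{C|u|^2}$ for all $a,b$.

Next let $F$ be a monomial and let $a,b$ be bounded. By (G3), the range $|\omega|>n^{-2/5}$ contributes $O(e^{-cn^{1/5}})$. On the remaining range put $\mathbf v_i=d_i(\theta_i,g_i)^\top$. The factors of the integrand are as follows.

- A coordinate with exponent one contributes $\mathrm i\omega^\top\mathbf v_i+O(|\omega|^2)$.
- A coordinate with exponent $l\ge2$ contributes $\mathbb E_{P_0}x_i^l+O(|\omega|)$.
- All other factors together contribute $e^{-n\omega^\top\Gamma_n\omega/2}(1+O(|\omega|+n|\omega|^3))$.

Writing $l_i$ for the exponents and taking $\omega\sim N(0,(n\Gamma_n)^{-1})$, we find that (7) equals
$$(\det\Gamma_n)^{-1/2}\prod_{l_i\ge2}\mathbb E_{P_0}x_i^{l_i}\cdot\mathbb E\prod_{l_i=1}\mathrm i\omega^\top\mathbf v_i+O(n^{-(r+1)/2}).\tag{8}$$
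The Gaussian expectation vanishes when $r=1$. For the monomial $x_ix_j$ with $i\ne j$, it is $-\mathbf v_i^\top(n\Gamma_n)^{-1}\mathbf v_j=\Pi_{ij}$.

Finally, with $\chi(t)=e^t\mathbb 1\{t\in I\}$,
$$\nu_R(z)=2\pi n^2\sqrt{\det\Gamma}\,P_0(z)\chi(t_z)\int_J\phi_\delta(s_z-\varepsilon y)\,dy .$$
Replacing $\chi$ by $\chi*\phi_\delta$ turns this into $n\sqrt{\det\Gamma}\int_Re^a\mu_{a,\varepsilon y}(z)\,da\,dy$. The error is controlled by
$$|\chi-\chi*\phi_\delta|(t)\le C\int(1+|t-a|/\delta)^{-2}\,|d\chi|(a).$$
The function $(1+|u|)^{-2}$ is at most a constant times its convolution with $\phi$. So the error is bounded by a mixture of translates of $\phi_\delta$ with total weight $O(\delta)$. The bound valid for all $a,b$ makes it negligible. All claims now follow from that bound and (8). ∎

### A.5 Polynomial functions of the sample

Fix finitely many cells and a sample of vectors $x_k$, each attached to a cell. We make a recursive definition. If $\lambda_1,\dots,\lambda_r$ are tree vectors, with $r\ge0$, and $\psi_k$ depends only on the cell of $k$, then
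$$f_k=\psi_k\prod_{j=1}^rx_k^\top\lambda_j,\qquad\frac1n\sum_kf_kx_k,\qquad\frac1n\sum_kf_k$$
are a *tree weight*, a *tree vector* and a *tree statistic*. We use the same names for fixed linear combinations. Empirical moments of tree weights are tree statistics, and so are inner products of tree vectors.

Cut each cell into many thin strips in $y$ and expand every sum over $k$ accordingly. This writes any tree vector or statistic as a bounded number of *pieces*, each depending only on the sample in a region with $\operatorname{sz}\le\kappa/2$.

**Lemma 5.** (a) Let the $x_k$ be independent, with $N_R=O(n)$ of them attached to cell $R$. Suppose that they are all $N(0,I_n)$ or all as in Lemma 4. Then each tree statistic differs from a fixed polynomial in $(N_R/n)_R$ by a term tending to zero in $L^2$, uniformly. The polynomial is the same in both cases.

(b) For disjoint cells, each tree statistic of the true sample converges in probability to the value of this polynomial at $(\alpha_R)_R$.

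**Proof.** We count graphs as in Bayati et al. (2015). A statistic built with $m$ inner products is $n^{-1-m}$ times a sum over labellings of a bipartite tree. The vertices of the tree are sample indices and $m$ coordinate indices, each of the latter having degree two.

Group the labellings by which indices coincide. A group gives a connected multigraph with $n_0$ vertices, $n_1$ simple edges and $n_2$ multiple edges, where $2m\ge n_1+2n_2$. By Lemma 4(b), its expected contribution is of order at most
$$n^{n_0-1-m-n_1/2}\le n^{n_0-1-n_1-n_2}\le1.$$
The contribution vanishes in the limit unless the underlying graph is a tree and every multiple edge is double. If in that case $n_1>0$, the forest of simple edges has a leaf. Coordinate vertices have even degree, so this leaf is a sample vertex, and the case $r=1$ of Lemma 4(b) gains a factor $n^{-1/2}$.

Only doubled trees remain, and each of their labellings has mean $1+o(1)$. The same count applied to the square of the statistic shows that only disjoint pairs of doubled trees remain. Gaussian vectors obey the same moment bounds, which proves (a).

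For (b), Lemma 4 gives $N_R/n\to\alpha_R$ in probability for the reference sample, whose members are independent given $(p,g)$ and the counts. Apply (a) and Lemma 2 to each piece. ∎

A design can also use exponentially many assignments outside any fixed box. The next lemma controls them.

**Lemma 6.** Let $\lambda$ be a tree vector of the true sample, built from cells in a box $B_1$. For each $\gamma>0$ there is $\beta>0$ such that whp every $\beta$-light set $T$ disjoint from $S(B_1)$ satisfies
$$\sum_{z\in T}(x_z^\top\lambda)^2\le\gamma n .$$

**Proof.** Light sets are well conditioned, so it suffices to make the projection of $\lambda$ on their spans smaller than any given $2\gamma'$. We may assume that $\lambda$ is a single piece, depending on a region $U_0\subseteq B_1$ with $\operatorname{sz}(U_0)\le\kappa/2$.

Let $r\ge1$ bound the number of factors in its tree weights. Let $\mathcal A$ be the set of samples in $U_0$ that have at most $n$ members, have matrix $A$ with $\|A\|\le C'\sqrt n$, and satisfy
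$$\frac1n\sum_k(x_k^\top\lambda')^{4r}\le C'$$
for every tree vector $\lambda'$ used in building $\lambda$. For large $C'$, the true sample lies in $\mathcal A$ whp by Lemmas 2 and 5.

We first show that $\lambda$ is uniformly continuous on $\mathcal A$ in the following sense. If $A,A'\in\mathcal A$ have the same cell labels and differ in a set $E$ of at most $\rho n$ columns, then $|\lambda(A)-\lambda(A')|\to0$ as $\rho\to0$, uniformly in $n$.

Use induction on the construction, with the $\ell^q$ norms of weights normalized by $1/n$. The changes in the factors $x_k^\top\lambda_j$ are small in $\ell^2$ off $E$ by the operator norm bound, and on $E$ by Hölder's inequality. By interpolation they are small in $\ell^{2r}$. Hence the two weights $f,f'$ are close in $\ell^2$, and both are small on $E$. Thus
$$n^{-1}(Af-A'f')=n^{-1}A(f-f')+n^{-1}(A-A')f'$$
is small, completing the induction.

Now consider the reference sample, conditional on $(p,g)\in\mathcal G$ and on cell counts totalling at most $n$. Lemma 4(a), a net argument and Lemma 5(a) give $\mathbb P(\mathcal A)\ge3/4$.

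If $\tilde\lambda$ comes from a conditionally independent copy, then $\lambda^\top\tilde\lambda$ is a tree statistic. It tends to zero for Gaussian vectors by rotation invariance, and hence here too. So, uniformly over unit vectors $u$,
$$\mathbb E(u^\top\lambda)^2\le\|\mathbb E\lambda\lambda^\top\|_F=\bigl(\mathbb E(\lambda^\top\tilde\lambda)^2\bigr)^{1/2}\to0.$$

The set $\mathcal A\cap\{|u^\top\lambda|\le\gamma'/2\}$ thus has probability at least $1/2$. By continuity, its Hamming distance from $\mathcal A\cap\{|u^\top\lambda|\ge\gamma'\}$ is of order $n$. Apply the bounded differences inequality to the distance from the first set, as in the blowing-up lemma (Marton, 1986). This gives $c'>0$ with
$$\mathbb P\bigl(\mathcal A,\ |u^\top\lambda|\ge\gamma'\bigr)\le e^{-c'n}.\tag{9}$$

For $U\in\mathcal U_\beta$, consider the event that all of the following hold:

- the sample in $U_0$ lies in $\mathcal A$;
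- the sample in $U\setminus B_1$ has at most $n$ members;
- some set of at most $\beta n$ of those members spans a subspace on which $\lambda$ has projection at least $2\gamma'$.

The two reference samples are independent given $(p,g)$. By (9), a $1/2$-net of each unit sphere, and Lemma 2, this event has true probability at most
$$e^{-\kappa n}+\mathbb P(\mathcal G^c)+5^{\beta n}e^{-c'n}\sum_{j\le\beta n}\binom nj .$$
For small $\beta$, (6) allows a union bound over $U$. Lemma 3 supplies the bound of $n$ members. ∎

### A.6 Approximate primal and dual solutions

Let $\varrho_0$ be the $N(0,v_*)$ density. Let $\varrho$ be any density for which $\log(\varrho/\varrho_0)$ is bounded and continuous. Set
$$m(t,y)=\frac{\log\varrho(y)-1-t}{\sqrt2},\qquad m_z=m(t_z,y_z).$$

**Lemma 7.** For each $\gamma>0$ there are a box $B_1$, a tree weight $f\ge0$ and a tree vector $\lambda$, both built from $S(B_1)$, with the following properties.

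(a) For every fixed box $B_2\supseteq B_1$, whp $|\lambda|\le2$ and
$$\sum_{z\in S(B_2)}\bigl((m_z-x_z^\top\lambda)^+\bigr)^2\le\gamma n.$$

(b) If $\varrho=\varrho_0$, then whp
$$\Bigl|\frac1n\sum_zf_zx_z\Bigr|\le\gamma,\qquad\Bigl|\frac1n\sum_zf_z\,(1,t_z,y_z,y_z^2)-\frac{(1,0,0,v_*)}{\sqrt2}\Bigr|\le\gamma .$$

**Proof.** We use an iteration of the kind introduced by Bolthausen (2014). The scalar calculation behind it is related to that of Gardner (1988) for the perceptron. Write $\langle\cdot\rangle$ for integration against $e^t\,dt\,dy$, combined with expectation over any Gaussian variables.

*State evolution.* Let $f^0$ be constant on each cell. Let $\tilde F(t,y,u)$ be a polynomial in $u$ with coefficients constant on each cell. Both vanish outside the cells. Starting from $\lambda^1=n^{-1}\sum_kf_k^0x_k$, define
$$u_k^j=x_k^\top\lambda^j-f_k^{j-1},\qquad f_k^j=\tilde F(t_k,y_k,u_k^j),\qquad\lambda^{j+1}=\frac1n\sum_kf_k^jx_k-b_j\lambda^j.\tag{10}$$
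The constants come from a centered Gaussian sequence $(G_j)$ with covariance $Q$, defined recursively by
$$F_0=f^0,\quad F_j=\tilde F(t,y,G_j),\quad Q_{j+1,l+1}=\langle F_jF_l\rangle,\quad b_j=\langle\partial_u\tilde F(t,y,G_j)\rangle.$$
Suppose that the $x_k$ are independent $N(0,I_n)$ and $N_R/n\to\alpha_R$. The state evolution theorem says that, in probability, $(\lambda^j)^\top\lambda^l\to Q_{jl}$ and the joint empirical moments of $(u^j_k)_j$ within each cell converge to those of $(G_j)_j$.

See Bayati and Montanari (2011) and Berthier et al. (2020) for Lipschitz functions, and Bayati et al. (2015) for polynomials. The polynomial case also follows from the Lipschitz case by truncation, since the sample matrix has norm $O_p(\sqrt n)$ and Lemma 5(a) bounds all empirical moments.

All these quantities are tree statistics. By Lemma 5(b), the same limits hold for the true sample. Gaussian laws are determined by their moments, and cells can be subdivided. So on any fixed box, empirical sums divided by $n$ converge to $\langle\cdot\rangle$ for functions of $(t,y,u^1,\dots,u^j)$ that are continuous on each cell and grow at most polynomially.

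*The ideal function.* Let $F(t,y,u)=(m(t,y)-u)^+$, and let $G\sim N(0,1)$. Substitute $r=m-G$ and use $\mathbb Ee^{-\sqrt2G}=e$. Under $\langle\cdot\rangle$, the pair $(y,r)$ then has density
$$\varrho(y)\,\sqrt2\,e^{-\sqrt2r}\qquad\text{on }\mathbb R^2.$$
Since $F=r^+$,
$$\langle F^2\rangle=1,\qquad\langle(\partial_uF)^2\rangle=-\langle\partial_uF\rangle=1,\qquad\langle F\psi(y)\rangle=\frac1{\sqrt2}\int\psi\varrho.\tag{11}$$
Gaussian integration by parts gives $\langle Fm\rangle=\langle F^2\rangle+\langle FG\rangle=0$. As $\log\varrho_0(y)=3/2-y^2/(2v_*)$, it follows for $\varrho=\varrho_0$ that
$$\langle F\cdot(1,t,y,y^2)\rangle=(1,0,0,v_*)/\sqrt2.\tag{12}$$

Take $f^0\ge0$ supported on one cell, with $\langle(f^0)^2\rangle=1$, and run the recursion for $Q$ with $F$ in place of $\tilde F$. By (11), $Q_{jj}=1$ and $b_j=-1$.

The correlations $q_j=Q_{j,j+1}$ satisfy $q_1\in[0,1]$ and $q_{j+1}=\Phi(q_j)$. Here $\Phi(q)=\langle F(G)F(G')\rangle$ for standard Gaussians with correlation $q$. By the Hermite expansion, $\Phi$ is a power series with nonnegative coefficients. It has $\Phi(0)>0$, and $\Phi(1)=\Phi'(1)=1$ by (11). Thus $\Phi(q)>q$ on $[0,1)$, and $q_j\uparrow1$. Fix $J$ so that $1-q_J$ is much smaller than $\min(\gamma,\gamma^2)$.

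*Approximation.* Cut $F$ off outside a large box $B_1$, and freeze $(t,y)$ on small cells. On each cell, replace it by the square of a polynomial approximating its square root in $L^4(N(0,4))$. This gives $\tilde F\ge0$ arbitrarily close to $F$ in $L^2(e^t\,dt\,dy\otimes N(0,4))$.

Centered normal densities with variance in $[1/2,2]$ are bounded by a multiple of the $N(0,4)$ density. Also $b_j=\langle G_jF_j\rangle/Q_{jj}$. By induction, the values of $Q$ and $b_j$ through step $J+1$ can be made arbitrarily close to their ideal values. The same holds for the moments in (12), since $B_1$ is chosen before the polynomials.

Set $f=f^J$ and $\lambda=\lambda^{J+1}$. By (10), $n^{-1}\sum_zf_zx_z=\lambda^{J+1}+b_J\lambda^J$. Its limiting squared norm is arbitrarily close to $2(1-q_J)$, which together with (12) proves (b).

For (a), add cells covering $B_2\setminus B_1$, on which $\tilde F=0$. Since $x_z^\top\lambda=u_z^{J+1}+f_z^J$,
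$$(m_z-x_z^\top\lambda)^+\le\bigl|F(t_z,y_z,u_z^{J+1})-\tilde F(t_z,y_z,u_z^J)\bigr|.$$
The limit of the sum in (a), divided by $n$, is therefore at most $\langle(F(G_{J+1})-\tilde F(G_J))^2\rangle$. This does not depend on $B_2$ and is arbitrarily close to $2(1-q_{J+1})$. ∎

### A.7 Restoring the exact marginals

**Lemma 8.** There are constants $b\ge1$ and $c>0$ such that, for each of the four cells $R=\pm[1,2]\times\pm[b,2b]$, whp the convex hull of $\{\Pi x_z:z\in S(R)\}$ contains the ball of radius $c$ about $0$ in $W$.

**Proof.** Take $b$ large, and write $\alpha=\alpha_R\asymp b$. Let $k$ be the least even integer that is at least $\log n$. Cut $R$ into $\lceil\log^2n\rceil$ equal strips in $y$, and put
$$\Omega=\frac1{n\alpha}\sum_zx_zx_z^\top,$$
where the sum is over the sample in $R$ but omits any strip with more than $n$ members. By Lemma 2, an omission has exponentially small probability in both the true and reference samples.

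The trace of $(I-\Omega)^k$ expands into $e^{O(\log^2n)}$ terms. Each is bounded by $e^{O(\log^2n)}$ and involves at most $k$ strips, whose union has $\operatorname{sz}=o(1)$. By Lemma 2, the true and reference expectations of the trace differ by at most $e^{-cn}$.

For the reference sample, Lemma 4 and (F2) give $\|\Omega-\Pi\|\le1/10$, except with probability $e^{-cn}$. Since $\Omega\succeq0$, it follows for the true sample that
$$\mathbb E\operatorname{tr}(I-\Omega)^k\le2+n10^{-k}+e^{-cn}\le2+1/n.$$

On $\mathcal G$, every unit vector $u\in W^\perp$ has $|u^\top x_z|\le C/\sqrt n$ for $z\in S(R)$, because $t_z$ and $s_z$ are bounded there. So $u^\top\Omega u=O(\log^2n/n)$, and two eigenvalues already contribute $2-O(\log^3n/n)$ to the trace. By Markov's inequality, whp the rest contribute at most $n^{-0.9}$. The other $n-2$ eigenvalues of $\Omega$ are then at least $1/2$. Applying the minimax principle to $\operatorname{span}(u,W^\perp)$ gives
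$$u^\top\Omega u\ge1/3\qquad\text{for all unit }u\in W.$$

Any $\lfloor cn/\log b\rfloor$ members of $S(R)$ form a $\beta_0$-light set, on which $\sum(u^\top x_z)^2\le4n$. Fewer than that many members can therefore have $|u^\top x_z|>C\sqrt{\log b}$. They contribute at most $4/\alpha$ to $u^\top\Omega u$. Consequently
$$\frac1{n\alpha}\sum_{z\in S(R)}|u^\top x_z|\ge\frac c{\sqrt{\log b}},$$
where $c$ does not depend on $b$.

By Lemma 5(b), whp $|S(R)|\le2n\alpha$ and $|(n\alpha)^{-1}\sum_{S(R)}x_z|\le2/\sqrt\alpha$. For large $b$, the average of $(u^\top x_z)^+$ is thus bounded below, uniformly over unit $u\in W$. So is the support function of the convex hull. ∎

### A.8 The main theorems

**Proof of Theorem 2.** We must show that $\min_wv(w)\overset p\to v_*$.

*Upper bound.* Start with the weights $f_z/n$ of Lemma 7(b). By Lemma 8, adding nonnegative weights of total mass $O(\gamma)$ in one of its cells cancels the weighted sum of $\Pi x_z$. The weighted sums of $t_z$ and $y_z$ are still $O(\gamma)$.

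Each of the four cells of Lemma 8 supports a probability vector under which $\Pi x_z$ has mean zero. The corresponding means of $(t_z,y_z)$ lie in those four cells, so their convex hull contains the unit disc. Adding further mass $O(\gamma)$ from these vectors cancels both remaining sums.

The weighted sum of $x_z$ is now orthogonal to $W$ and to the two vectors spanning $W^\perp$, so it is zero. After normalization, we have whp a design with $v(w)\le v_*+O(\gamma)$. The implied constant does not depend on $\gamma$.

*Lower bound.* We prove that, for every $\varrho$ as in Section A.6,
$$\sup_{w:\ v(w)\le1}\ \sum_zw_z\log\varrho(y_z)\le1+o_p(1).\tag{13}$$
Fix $\gamma>0$. Take $B_1$ and $\lambda$ from Lemma 7, and $\beta\le\beta_0$ from Lemma 6. For a box $B_2\supseteq B_1$ chosen below, let
$$T=\{z\notin S(B_2):x_z^\top\lambda<m_z\}.$$

Let $T_1$ consist of the members of $T$ with $m_z\le-K_1\sqrt{L_z}$. They satisfy $K_1^2L_z\le(x_z^\top\lambda)^2$. Since $|\lambda|\le2$, every singleton in $T_1$ and every $\beta_0$-light subset of $T_1$ has $\sum L_z\le Cn/K_1^2$. Choose $K_1$ to make this at most $\beta n/2$. Adding elements one at a time then shows that $T_1$ is $(\beta/2)$-light.

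The other members of $T$ have $m_z>-K_1\sqrt{L_z}$, which implies $t_z\le C'-cy_z^2$ for a constant $C'$. On that set, $e^t$ times any polynomial in $(t,y)$ is integrable. Apply (3) to unit squares and use Markov's inequality. For sufficiently large $B_2$, with probability at least $1-\gamma-o(1)$,
$$\sum_{z\in T\setminus T_1}\bigl(L_z+(m_z^+)^2\bigr)\le\min(\beta/2,\gamma)\,n .$$

Thus $T$ is $\beta$-light. On $T$ we have $0<m_z-x_z^\top\lambda\le m_z^++|x_z^\top\lambda|$. Lemmas 6 and 7(a) now give
$$\sum_{z\in\{0,1\}^n}\bigl((m_z-x_z^\top\lambda)^+\bigr)^2\le5\gamma n.$$
Every design has $\sum_zw_zx_z=0$ and $\sum_zw_zt_z=0$. By Cauchy–Schwarz,
$$\frac1{\sqrt2}\Bigl(\sum_zw_z\log\varrho(y_z)-1\Bigr)=\sum_zw_z(m_z-x_z^\top\lambda)\le\sqrt{5\gamma n|w|^2}.$$
When $v(w)\le1$, Lemma 3 bounds $n|w|^2$ by an $O_p(1)$ variable that depends on neither $w$ nor $\gamma$. Since $\gamma$ is arbitrary, (13) follows.

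For $\varrho=\varrho_0$, the sum in (13) equals $3/2-v(w)/(2v_*)$. Hence $\min_wv(w)\ge v_*-o_p(1)$. Together with the upper bound,
$$V_n=(v_*+o_p(1))\varepsilon^2=\Bigl(\frac{2\pi}{e^3}+o_p(1)\Bigr)\det(\Gamma)\,n^4e^{-2H}.$$
∎

**Proof of Theorem 3.** For (a), Theorem 2 gives $v(w)\overset p\to v_*$. Let $\psi$ be bounded and continuous. Applying (13) with $\varrho\propto e^{a\psi}\varrho_0$ gives, for each fixed real $a$,
$$a\sum_zw_z\psi(y_z)\le\log\int e^{a\psi}\varrho_0+o_p(1).$$
Let $n\to\infty$, and then let $a\to0$ from each side. We obtain $\sum_zw_z\psi(y_z)\overset p\to\int\psi\varrho_0$. Rescaling by $\varepsilon/\sqrt{V_n}\overset p\to v_*^{-1/2}$ proves (a).

For (b), whp $V_n\le\varepsilon^2$, and then $v(w)\le g^\top\Sigma g/V_n$. On that event the claim follows from Lemma 3. Off it, take $\Xi_n=cn$. ∎
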